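\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\Hcal}{{\mathcal H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\begin{document}

\title{The optimal concentration rate for Lipschitz statistics of the singular
values of matrices with independent bounded rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
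Let $X$ be an $m\times n$ matrix with independent rows and entries in $[-1,1]$.
Guntuboyina and Leeb showed that the average of $f$ over the spectrum of $X'X/m$
has Gaussian tails with rate $\min\{m,n\}$ if $x\mapsto f(x^2)$ is convex and
Lipschitz. We raise the rate to $\max\{m,n\}$, which is optimal for all $m$ and
$n$, and we drop convexity. The new rate holds uniformly over all $f$ for which
the derivative of $f(x^2)$ has supremum norm and $p$-variation at most one, if
and only if $p<2$. We also characterize the continuous $f$ that admit the rate
$m$.
\end{abstract}

\section{Introduction}

This paper determines how fast Lipschitz statistics of the singular values of an
$m\times n$ matrix $X$ concentrate when the rows of $X$ are independent and
bounded, but otherwise arbitrary. Write $F_S(f)$ for the average of $f$ over the
eigenvalues of $S=X'X/m$. If $x\mapsto f(x^2)$ is Lipschitz, we show that
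$F_S(f)$ has Gaussian tails with an exponent proportional to $\max\{m,n\}$, and
that no logarithm is lost on taking the supremum over a large class of such
functions; see Theorem~\ref{main}. Examples show that the rate and the class are
sharp. We also identify all continuous test functions with rate $m$
(Corollary~\ref{char}), and we treat sub-Gaussian rows (Theorem~\ref{subg}) and
locally dependent rows (Theorem~\ref{gen}).

Concentration of the spectral measure for matrices with independent entries goes
back to Guionnet and Zeitouni~\citep{GZ}. With independent rows, interlacing and
bounded differences give an exponent of order $n^2/m$. This was shown for the
Stieltjes transform by El Karoui~\citep{EK}, and for functions of bounded
variation by Guntuboyina and Leeb~\citep{GL}; see also Bordenave, Caputo and
Chafa\"i~\citep{BCC}. Delyon~\citep{Del} gave further exponential inequalities
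for Wishart matrices, under independence of the entries and under weaker
conditions. Polaczyk~\citep{Pol} proved concentration in the weak topology for
Hermitian matrices made of large independent blocks, under a Lindeberg
condition.

The result that we improve is Theorem~1 of~\citep{GL}. Its first part gives the
exponent $nm/(n+m)$, which is of order $\min\{m,n\}$, if the entries are bounded
and $f(x^2)$ is convex and Lipschitz. If $f$ itself is Lipschitz, bounded
differences give the order $m$; cf.~\citep{Del}. That argument excludes
$f(x)=\sqrt x$, and with it the average singular value. Splitting $f$ into a
Lipschitz part and a part of bounded variation does remove the convexity
assumption, but the best such split yields the order $n$, however many rows there
are. We find that, for $m\ge n$, a square root singularity at the origin costs
nothing. The reason is that the influence of a row is controlled by its leverage
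score, and the leverage scores add up to the rank. We combine this with Marton's
coupling~\citep{Mar}. The uniform bound comes from a variance estimate that is
additive over disjoint parts of the spectrum, and from a bisection argument of
the kind used for $p$-variation since Young~\citep{You}. Our threshold $p=2$ is
the one found by Dudley~\citep{Dud} for classical empirical processes.

\section{Results}

For a symmetric $n\times n$ matrix $M$ with eigenvalues
$\lambda_1(M)\le\dots\le\lambda_n(M)$, put
$$
F_M(f)\quad=\quad\frac1n\sum_{j=1}^n f(\lambda_j(M)).
$$
The rows of an $m\times n$ matrix $A$, written as column vectors, are
$A_1,\dots,A_m$. Its singular values $s_j(A)=\lambda_j(A'A)^{1/2}$ form the
vector $s(A)\in\R^n$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$
for the $\ell_q$-norm, and $d=\min\{m,n\}$. Test functions are defined on
$[0,\infty)$, and $L_f$ is the Lipschitz constant of $x\mapsto f(x^2)$. The
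$p$-variation of a function $h$ on an interval $J$ is
$$
v_p(h;J)\quad=\quad\sup\Big(\sum_k|h(x_k)-h(x_{k-1})|^p\Big)^{1/p},
$$
where the supremum is over finite increasing sequences in $J$. We omit $J$ if
$J=[0,\infty)$. Let $\Hcal_p$ be the set of all $h$ with $\sup|h|\le1$ and
$v_p(h)\le1$, and let $\Fcal_p$ be the set of all $f$ such that
$$
f(x^2)\quad=\quad f(0)+\int_0^xh(t)\,dt\qquad(x\ge0)
$$
for some $h\in\Hcal_p$. [These classes increase with $p$. Already $\Fcal_1$
contains every $f$ for which $f(x^2)$ is convex on $\R$ and $L_f\le1$, because
then $h$ can be taken nondecreasing with values in $[0,1]$.]

Our main result follows. The condition $\|X_i\|^2\le n$ in its first two parts
holds whenever the entries of $X$ lie in $[-1,1]$.

\begin{theorem}\label{main}
Let the $m\times n$ matrix $X$ have independent rows. Put $S=X'X/m$ and
$\kappa=\max\{m/4,\,n\}$, and let $\epsilon>0$.
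\begin{enumerate}
\item If $\|X_i\|^2\le n$ for all $i$ and $L_f<\infty$, then
\begin{equation}\label{main.i}
\P\big(|F_S(f)-\E F_S(f)|\ge\epsilon\big)\quad\le\quad
2\exp\left[-\kappa\,\frac{\epsilon^2}{L_f^2}\right].
\end{equation}
\item If $\|X_i\|^2\le n$ for all $i$ and $1\le p<2$, then
\begin{equation}\label{main.ii}
\P\left(\sup_{f\in\Fcal_p}|F_S(f)-\E F_S(f)|\ge
\frac{32}{(2-p)\sqrt{\max\{m,n\}}}+\epsilon\right)\;\le\;e^{-\kappa\epsilon^2}.
\end{equation}
\item Let $V=v_1(f)$ be finite, and let
$|f(x)-f(y)|\le\Lambda|\log x-\log y|$ for all $x,y>0$. Then, with no condition
on the size of the rows,
\begin{equation}\label{main.iii}
\P\big(|F_S(f)-\E F_S(f)|\ge\epsilon\big)\quad\le\quad
2\exp\left[-\frac{n^2}{\min\{m,n\}}\,\frac{\epsilon^2}{4(V+\Lambda)^2}\right].
\end{equation}
\end{enumerate}
\end{theorem}

For convex $f(x^2)$, Theorem~1(i) of~\citep{GL} bounds deviations from a median
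by
\begin{equation}\label{old}
4\exp\left[-\frac{nm}{n+m}\,\frac{\epsilon^2}{8L_f^2}\right].
\end{equation}
The exponent in \eqref{main.i} is larger by the factor
$\max\{2(1+m/n),\,8(1+n/m)\}$. This factor is at least $10$, and it is unbounded
as $m/n$ tends to zero or to infinity. [The different centering is harmless. We
prove each one-sided version of \eqref{main.i} without the factor $2$, so every
median is within $L_f(\kappa^{-1}\log2)^{1/2}$ of the mean. Since
$(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, deviations from a median obey the bound
$4\exp[-\kappa\epsilon^2/(2L_f^2)]$, which is always below \eqref{old}.]
Part~(ii) controls all test functions admitted in \eqref{old} simultaneously, at
the new rate.

Part~(iii) complements Theorem~1(ii) of~\citep{GL}, whose exponent
$2n^2\epsilon^2/(mV^2)$ tends to zero as $m\to\infty$. The exponent in
\eqref{main.iii} is the larger one when $m>8n(1+\Lambda/V)^2$. It applies to the
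real and imaginary parts of the Stieltjes transform at any non-real point. It
does not apply to indicators of intervals $[0,\lambda]$ with $\lambda>0$, for
which we claim no improvement.

The rates in Theorem~\ref{main} are optimal for every shape of $X$. To see this,
we adapt the square example of~\citep{GL}, and we use that a tail bound
$2e^{-K\epsilon^2}$ forces the variance to be at most $2/K$.

\begin{example}\label{ex.rate}
Let $u_1,\dots,u_n\in\R^n$ be orthogonal with $\|u_j\|^2=n$. If $n$ is a power of
two, they can be taken to be the rows of a Hadamard matrix. Let $X_i=R_iu_i$ for
$i\le d$, with independent Bernoulli$(1/2)$ variables $R_i$, and let any
remaining rows vanish. For $f(x)=\sqrt x$ we have $L_f=1$ and
$F_S(f)=(nm)^{-1/2}\sum_{i\le d}R_i$, so that
$$
\Var F_S(f)\quad=\quad\frac1{4\max\{m,n\}}.
$$
Hence $\kappa$ has the best possible order. [To get entries in $[-1,1]$ for
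general $n$, use the largest power of two not exceeding $n$ and pad with zeros.
The variance drops by a factor of at most $4$.] For $f(x)=\min\{1,mx/n\}$ we have
$V=\Lambda=1$ and $\Var F_S(f)=d/(4n^2)$, which matches \eqref{main.iii}.

The constant $1/4$ in front of $m$ cannot be replaced by any $c>1$. Indeed, take
$n=1$, Bernoulli$(\pi)$ rows and $f(x)=\sqrt x$. Then $F_S(f)=0$ with probability
$(1-\pi)^m$, while $\E F_S(f)\to\sqrt\pi$ as $m\to\infty$. This forces
$c\le-\pi^{-1}\log(1-\pi)$ for every $\pi\in(0,1)$. We do not know the best
constant in $[1/4,1]$.
\end{example}

Although \eqref{main.i} holds for every $f$ with $L_f\le1$, it cannot be made
uniform over all of them. Uniformity fails already on $\Fcal_2$, as a
Faber--Schauder series shows.

\begin{example}\label{ex.two}
Let $n=2^K$, and let $u_1,\dots,u_n$ be the rows of a Hadamard matrix. For each
$j\le n$, give $X$ exactly $2^j$ rows equal to $u_j$, and $2^j$ further rows that
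independently equal $u_j$ or $0$ with probability $1/2$ each. The singular values
of $X/\sqrt n$ are then
$$
s_j\;=\;(2^j+B_j)^{1/2}\;\in\;[2^{j/2},2^{(j+1)/2}],
$$
with independent binomial variables $B_j\sim B(2^j,1/2)$. Put
$\zeta_j=s_j-\E s_j$. For every real $b$, Khintchine's inequality gives
$\E|B_j-b|\ge\E|B_j-2^{j-1}|\ge(2^j/12)^{1/2}$. The square root has slope at
least $2^{-(j+3)/2}$ on $[2^j,2^{j+1}]$, so $\E|\zeta_j|\ge1/10$. By the
inequalities of Marcinkiewicz--Zygmund and Jensen, there is an absolute $c>0$
with $\E|\sum_ja_j\zeta_j|\ge c\|a\|$ for all $a\in\R^n$.

For $1\le k\le K$, $1\le l\le n2^{-k}$ and signs $\sigma_{kl}$, define
$$
t_{kl}(j)=\big(2^{k-1}-|j-(2l-1)2^{k-1}|\big)_+,\qquad
w(j)=\frac1{7\sqrt n}\sum_{k,l}2^{-k/2}\sigma_{kl}t_{kl}(j).
$$
Then $w(0)=w(n)=0$ and
$$
|w(j)-w(j^*)|\;\le\;\frac1{7\sqrt n}\sum_k2^{-k/2}\min\{|j-j^*|,2^k\}
\;\le\;\big(|j-j^*|/n\big)^{1/2}.
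$$
So the function $h$ that equals $w(j)$ on $[2^{j/2},2^{(j+1)/2})$ for
$1\le j\le n$, and vanishes elsewhere, lies in $\Hcal_2$. The function
$f\in\Fcal_2$ given by $f(x^2)=\int_0^xh(t\sqrt{m/n})\,dt$ satisfies
$F_S(f)-\E F_S(f)=(nm)^{-1/2}\sum_jw(j)\zeta_j$. Maximizing over the signs and
using $\sum_jt_{kl}(j)^2\ge2^{3k}/12$, we get
$$
\E\sup_{f\in\Fcal_2}|F_S(f)-\E F_S(f)|
\;\ge\;\frac1{7n\sqrt m}\sum_{k,l}2^{-k/2}\,\E\Big|\sum_jt_{kl}(j)\zeta_j\Big|
\;\ge\;\frac{c\log_2n}{25\sqrt m}.
$$
Here $m\ge n$. Thus \eqref{main.ii} is false for $p\ge2$, whichever constant
replaces $32/(2-p)$.
\end{example}

Theorem~\ref{main}(i) also settles which test functions concentrate like an
average of $m$ bounded independent variables, regardless of the dimension.

\begin{corollary}\label{char}
Let $f:[0,\infty)\to\R$ be continuous. The following are equivalent, where
{\rm(b)} and {\rm(c)} refer to all $m$, $n$ and all $X$ with independent rows and
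entries in $[-1,1]$.
\begin{enumerate}
\item[\rm(a)] For some $C$, $|f(x)-f(y)|\le C(|\sqrt x-\sqrt y|+|x-y|)$ for all
$x,y\ge0$.
\item[\rm(b)] For some $c>0$,
$\P(|F_S(f)-\E F_S(f)|\ge\epsilon)\le4e^{-cm\epsilon^2}$ for all $\epsilon>0$.
\item[\rm(c)] For some $C$, $\Var F_S(f)\le C/m$.
\end{enumerate}
\end{corollary}

Boundedness can be relaxed at the price of a logarithm of the aspect ratio. By
Jensen's inequality, the hypothesis of the next theorem holds if
$\E\exp(X_{i,j}^2)\le2$ for each entry, whatever the dependence within rows.

\begin{theorem}\label{subg}
Let $X$ have independent rows with $\E\exp(\|X_i\|^2/n)\le2$ for all $i$, let
$S=X'X/m$, and let $L_f<\infty$. Then, for all $\epsilon>0$,
$$
\P\big(|F_S(f)-\E F_S(f)|\ge\epsilon\big)\quad\le\quad
2\exp\left[-\frac{\max\{m,n\}}{\log(2em/d)}\,\frac{\epsilon^2}{10L_f^2}\right].
$$
\end{theorem}

A logarithmic loss is known to occur for convex Lipschitz functions of
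sub-Gaussian variables; see Huang and Tikhomirov~\citep{HT}. It is unavoidable
here too.

\begin{example}\label{ex.log}
Let $m=bn$ for an integer $b\ge1$, and take $u_1,\dots,u_n$ as in
Example~\ref{ex.rate}. For each $j$, give $X$ exactly $b$ rows that independently
equal $\sqrt{\log(2b)}\,u_j$ with probability $1/(2b)$ and vanish otherwise. The
hypothesis of Theorem~\ref{subg} holds. Put $\delta=(b^{-1}\log(2b))^{1/2}$ and
$f(x)=\min\{\sqrt x,\delta\}$. Then $nF_S(f)/\delta$ is binomial with $n$ trials
and a success probability in $[1-e^{-1/2},1/2]$. Hence
$\Var F_S(f)\ge\log(2m/n)/(5m)$.
\end{example}

Theorem~\ref{main}(i) is derived from a statement about nonlinear functions of
the singular values, in which the rows may share some of their randomness.

\begin{theorem}\label{gen}
Let $Y_1,\dots,Y_k$ be independent random vectors. Let $A$ be an $m\times n$
matrix whose $r$-th row is a measurable function of $(Y_i)_{i\in I_r}$, where
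each index set $I_r$ has at most $a$ elements. Suppose that
$\sum_{r:\,i\in I_r}\|A_r\|^2\le1$ for every $i$. Let $T=\Phi(s(A))$, where
$|\Phi(x)-\Phi(y)|\le\|x-y\|_1$ for all $x,y$. Then, for all $t>0$,
\begin{equation}\label{gen.1}
\P(T-\E T\ge t)\quad\le\quad\exp\left[-\frac{t^2}{4ad}\right].
\end{equation}
If $k=m$ and $I_r=\{r\}$ for all $r$, this probability is also at most
$\exp[-t^2/m]$.
\end{theorem}

The bound \eqref{gen.1} does not involve $k$. This is due to the following
deterministic lemma. Let $\ell_r(A)$ be the $r$-th leverage score of $A$, that
is, the $r$-th diagonal entry of the orthogonal projection onto the column space
of $A$. Thus
\begin{equation}\label{lev}
0\le\ell_r(A)\le1\qquad\text{and}\qquad\sum_{r=1}^m\ell_r(A)=\rank A\le d.
\end{equation}

\begin{lemma}\label{del}
Let $A$ be an $m\times n$ matrix, let $D\subseteq\{1,\dots,m\}$, and let $G$ be
obtained from $A$ by setting the rows with index in $D$ to zero.
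\begin{enumerate}
\item We have $\|s(A)-s(G)\|_1\le\sum_{r\in D}\|A_r\|\,\ell_r(A)^{1/2}$.
\item For $f$ as in Theorem~\ref{main}(iii), we have
$$|\tr f(A'A)-\tr f(G'G)|\;\le\;(V+\Lambda)\sum_{r\in D}\ell_r(A).$$
\end{enumerate}
\end{lemma}

As an application with dependent rows, we return to the moving average model
of~\citep{GL}.

\begin{example}\label{ex.ma}
Let $X_i=Y_{i+1}+BY_i$ for $1\le i\le m$, where $Y_1,\dots,Y_{m+1}\in[-1,1]^n$
are independent and $B$ is a fixed matrix. Let $C_B$ be one plus the operator
norm of $B$. Theorem~\ref{gen} applies to $A=X/(C_B\sqrt{2n})$ with $a=2$. For
$L_f<\infty$ it gives
$$
\P\big(|F_S(f)-\E F_S(f)|\ge\epsilon\big)\quad\le\quad
2\exp\left[-\max\{m,n\}\,\frac{\epsilon^2}{16C_B^2L_f^2}\right].
$$
The corresponding bound in~\citep{GL} requires convexity and has rate
$\min\{m,n\}$. Linearity is not used here: $X_i$ may be any measurable function
of $(Y_i,Y_{i+1})$ with $\|X_i\|^2\le C_B^2n$.
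\end{example}

\begin{appendix}

\section{Proofs}

We begin with Lemma~\ref{del} and Theorem~\ref{gen}. We then establish a maximal
inequality and deduce Theorem~\ref{main}. Corollary~\ref{char} and
Theorem~\ref{subg} come last. We repeatedly use interlacing: if $M-M^*$ is
positive semidefinite of rank at most one, then
$\lambda_j(M^*)\le\lambda_j(M)\le\lambda_{j+1}(M^*)$, where the last inequality
is omitted for the largest index.

\begin{proof}[Proof of Lemma~\ref{del}]
We may assume $A\ne0$.

(i) Since $A'A-G'G$ is positive semidefinite, $s_j(G)\le s_j(A)$ for all $j$. So
$\|s(A)-s(G)\|_1=\sum_js_j(A)-\sum_js_j(G)$. Let $A=U_1\Sigma U_2'$ be a reduced
singular value decomposition, with $\Sigma$ positive definite, and put
$W=U_1U_2'$. Then $\sum_js_j(A)=\tr W'A$. As $W$ has operator norm one, we also
have $\sum_js_j(G)\ge\tr W'G$. Therefore
$$
\|s(A)-s(G)\|_1\;\le\;\tr W'(A-G)\;=\;\sum_{r\in D}W_r'A_r .
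$$
The claim follows because $\|W_r\|^2=(U_1U_1')_{rr}=\ell_r(A)$.

(ii) Both $A'A$ and $G'G$ vanish on the kernel of $A$. After restricting them to
its orthogonal complement, we may assume that $M=A'A$ is invertible. Then
$\ell_r(A)=A_r'M^{-1}A_r$. Take a spectral decomposition
$$
M^{-1/2}\Big(\sum_{r\in D}A_rA_r'\Big)M^{-1/2}\;=\;\sum_j\beta_je_je_j',
\qquad0\le\beta_1\le\beta_2\le\dots\le1 .
$$
Taking traces gives $\sum_j\beta_j=\sum_{r\in D}\ell_r(A)$. The positive
semidefinite matrices $M_j=M^{1/2}(I-\sum_{l\le j}\beta_le_le_l')M^{1/2}$
decrease from $M_0=A'A$ to $G'G$ in steps of rank at most one. Put
$\delta_j=|\tr f(M_{j-1})-\tr f(M_j)|$. Interlacing gives $\delta_j\le V$. If
$\beta_j<1$, then $M_j$ is positive definite, and each of its eigenvalues is at
most the corresponding one of $M_{j-1}$. Hence
$$
\delta_j\;\le\;\Lambda\log\frac{\det M_{j-1}}{\det M_j}
\;=\;-\Lambda\log(1-\beta_j)\;\le\;\frac{\Lambda\beta_j}{1-\beta_j}.
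$$
Whether or not $\beta_j<1$, we obtain
$\delta_j=\beta_j\delta_j+(1-\beta_j)\delta_j\le(V+\Lambda)\beta_j$. Now sum over
$j$.
\end{proof}

The next proposition is Marton's coupling argument~\citep{Mar}; see also
Samson~\citep{Sam} and Chapter~8 of~\citep{BLM}. It is not new. We include a
proof because we need this particular two-sided form.

\begin{proposition}\label{marton}
Let $Y=(Y_1,\dots,Y_k)$ consist of independent random vectors. Let $T$ and
$c_1,\dots,c_k\ge0$ be measurable functions such that $T(Y)$ is integrable and
\begin{equation}\label{cond}
|T(y)-T(y^*)|\quad\le\quad\sum_{i:\,y_i\ne y_i^*}\big(c_i(y)+c_i(y^*)\big)
\end{equation}
for all $y,y^*$. Let $t>0$, and suppose that the event $\{T(Y)-\E T(Y)\ge t\}$
has probability $e^{-H}>0$. Then there are a random element $Y^*$, whose law is
that of $Y$ given this event, and random variables $\pi_i,\pi_i^*\in[0,1]$ such
that
\begin{equation}\label{coup}
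\E\sum_i(\pi_i^2+\pi_i^{*2})\le2H\qquad\text{and}\qquad
t\le\E\sum_i\big(c_i(Y)\pi_i+c_i(Y^*)\pi_i^*\big).
\end{equation}
In particular, if $\sum_ic_i(Y)^2\le v$ almost surely, then
$\P(T(Y)-\E T(Y)\ge t)\le\exp[-t^2/(4v)]$.
\end{proposition}

\begin{proof}
Let $P_i$ be the law of $Y_i$, and let $Q$ be the conditional law in the
statement. Its relative entropy with respect to $\bigotimes_iP_i$ is $H$. We
construct the pairs $(Y_i,Y_i^*)$ successively, and let $\Gcal_i$ be the
$\sigma$-field generated by the first $i$ pairs. Let $\varrho_i$ be the density,
with respect to $P_i$, of the $Q$-law of the $i$-th coordinate given that the
earlier ones equal $Y_1^*,\dots,Y_{i-1}^*$. Given $\Gcal_{i-1}$, draw
$(Y_i,Y_i^*)$ from the maximal coupling of $P_i$ and $\varrho_i\,dP_i$, which
puts the measure $\min\{1,\varrho_i\}\,dP_i$ on the diagonal. Then $Y$ and $Y^*$
have the required laws, and
\begin{align*}
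\P(Y_i\ne Y_i^*\mid\Gcal_{i-1},Y_i)&=(1-\varrho_i(Y_i))_+,\\
\P(Y_i\ne Y_i^*\mid\Gcal_{i-1},Y_i^*)&=(1-1/\varrho_i(Y_i^*))_+ .
\end{align*}
Given $\Gcal_i$, the law of $(Y_j)_{j>i}$ is fixed, and that of $(Y_j^*)_{j>i}$
depends only on $(Y_j^*)_{j\le i}$. So the two formulas remain true if we
condition on $(\Gcal_{i-1},Y)$ and on $(\Gcal_{i-1},Y^*)$, respectively.

Put $\pi_i=\P(Y_i\ne Y_i^*\mid Y)$ and $\pi_i^*=\P(Y_i\ne Y_i^*\mid Y^*)$.
Taylor's formula gives $x\log x-x+1\ge(x-1)^2/(2\max\{1,x\})$ for $x\ge0$.
Together with Jensen's inequality, this yields
$$
\E(\pi_i^2+\pi_i^{*2})\;\le\;\E\int\frac{(\varrho_i-1)^2}{\max\{1,\varrho_i\}}\,dP_i
\;\le\;2\,\E\int\varrho_i\log\varrho_i\,dP_i .
$$
By the chain rule for relative entropy, the right-hand sides sum to $2H$. The
second half of \eqref{coup} follows from $t\le\E T(Y^*)-\E T(Y)$ and
\eqref{cond}. For the last assertion, apply the Cauchy--Schwarz inequality in
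\eqref{coup} to get $t\le\sqrt{2v}\sqrt{2H}$.
\end{proof}

For $x\ge0$, let $N(x)$ be the number of singular values of $A$ that exceed $x$.
Let $\xi_i(x)$ be the amount by which $N(x)$ drops when the $i$-th row is set to
zero. If $A^{(i)}$ denotes the resulting matrix, then
\begin{equation}\label{shift}
\int_0^\infty\psi'(x)\xi_i(x)\,dx\quad=\quad
\sum_j\big[\psi(s_j(A))-\psi(s_j(A^{(i)}))\big]
\end{equation}
for locally Lipschitz $\psi$. Interlacing and the choice $\psi(x)=x^2$ give
\begin{equation}\label{xi}
\xi_i(x)\in\{0,1\}\qquad\text{and}\qquad
\int_0^\infty2x\,\xi_i(x)\,dx=\|A_i\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{gen}]
Given $y$ and $y^*$, let $D$ be the set of those $r$ for which $I_r$ contains an
index $i$ with $y_i\ne y_i^*$. Setting the rows in $D$ to zero turns $A(y)$ and
$A(y^*)$ into the same matrix. Lemma~\ref{del}(i), applied to both, gives
\eqref{cond} with
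$$
c_i\;=\;\sum_{r:\,i\in I_r}\|A_r\|\,\ell_r(A)^{1/2}.
$$
By the Cauchy--Schwarz inequality, $c_i^2\le\sum_{r:\,i\in I_r}\ell_r(A)$. Hence
$\sum_ic_i^2\le ad$ by \eqref{lev}, and Proposition~\ref{marton} gives
\eqref{gen.1}.

Now let $I_r=\{r\}$. Replace the $i$-th row by another vector of norm at most
one, and mark the resulting quantities with a star. By \eqref{xi}, the function
$\eta=|N-N^*|=|\xi_i-\xi_i^*|$ is at most $1$ and satisfies
$\int x\eta(x)\,dx\le1$. Consequently
$$
\|s(A)-s(A^*)\|_1=\int_0^\infty\eta(x)\,dx
\le\int_0^\infty\Big(1-\frac x{\sqrt2}\Big)_+dx
+\int_0^\infty\frac{x\eta(x)}{\sqrt2}\,dx\le\sqrt2 .
$$
McDiarmid's inequality~\citep{McD} bounds $\P(T-\E T\ge t)$ by
$\exp[-2t^2/(mb^2)]$ if changing any one of $m$ independent arguments changes $T$
by at most $b$. We apply it with $b=\sqrt2$.
\end{proof}

For the next two statements, $A$ has independent rows of norm at most one, and
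$\Delta=N-\E N$. Define a measure on $[0,\infty)$ by
$$
\nu(dx)\quad=\quad\sum_{i=1}^m\frac{\E\,\xi_i(x)}{\max\{1,x\}}\,dx .
$$
All suprema below are Lipschitz functions of $s(A)$, and hence measurable.

\begin{lemma}\label{local}
We have $\nu([0,\infty))\le3d$. Moreover, if $J$ is an interval and $\Hcal$ is
any nonempty family of measurable functions $h:J\to[-1,1]$, then
$$
\Var\Big(\sup_{h\in\Hcal}\int_Jh\Delta\,dx\Big)\quad\le\quad\nu(J).
$$
\end{lemma}

\begin{proof}
To bound $\nu([0,1])$, put $K=AA'$ and $\varphi(x)=\min\{\sqrt x,1\}$. Let
$K^{(i)}$ be $K$ without its $i$-th row and column. Take an orthonormal
eigenbasis $e_1,\dots,e_{m-1}$ of $K^{(i)}$, regarded as vectors in $\R^m$ with
vanishing $i$-th coordinate. Since $\varphi$ is concave, Jensen's inequality
gives
$$
\tr\varphi(K^{(i)})=\sum_l\varphi(e_l'Ke_l)\;\ge\;\sum_le_l'\varphi(K)e_l
=\tr\varphi(K)-\varphi(K)_{ii}.
$$
As $\varphi(0)=0$, this and \eqref{shift} with $\psi(x)=\min\{x,1\}$ show that
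$\int_0^1\xi_i\,dx\le\varphi(K)_{ii}$. These bounds sum to $\tr\varphi(K)\le d$.

To bound $\nu([1,\infty))$, put $z_i=A_i'(I+A'A-A_iA_i')^{-1}A_i\in[0,1]$. We use
\eqref{shift} with $\psi(x)=\log(1+x^2)$, whose derivative is at least $1/x$ for
$x\ge1$. The rank-one formulas for determinants and inverses give
$$
\int_1^\infty\frac{\xi_i(x)}x\,dx\;\le\;\log(1+z_i)\;\le\;\frac{2z_i}{1+z_i}
\;=\;2A_i'(I+A'A)^{-1}A_i .
$$
These bounds sum to $2\tr[A'A(I+A'A)^{-1}]\le2d$. This proves the first claim.

Let $Z$ be the supremum in the second claim, and define $Z_i$ in the same way
with $\Delta-\xi_i$ in place of $\Delta$. Then $Z_i$ does not depend on the
$i$-th row. The Efron--Stein inequality~\citep[Theorem~3.1]{BLM} therefore gives
$\Var Z\le\sum_i\E(Z-Z_i)^2$. Since $\max\{1,x\}=(1-x)_++x$, it follows from
\eqref{xi} that $\int\max\{1,x\}\xi_i\,dx\le1$. So, by the Cauchy--Schwarz
inequality,
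$$
(Z-Z_i)^2\;\le\;\Big(\int_J\xi_i\,dx\Big)^2
\;\le\;\int_J\frac{\xi_i(x)}{\max\{1,x\}}\,dx .
$$
Take expectations and sum over $i$.
\end{proof}

Variance bounds for single integrals would leave a logarithm in a chaining
argument. Lemma~\ref{local} also bounds the variance of local suprema, and this
is what removes it.

\begin{proposition}\label{maximal}
For $1\le p<2$,
$$
\E\sup_{h\in\Hcal_p}\Big|\int_0^\infty h\Delta\,dx\Big|
\quad\le\quad\frac{32\sqrt d}{2-p}.
$$
\end{proposition}

\begin{proof}
Let $q\in(2,\infty]$ be conjugate to $p$. For $J=[\alpha,\beta)$, put
$$
Z_J\;=\;\sup\Big\{\int_J(h-h(\alpha))\Delta\,dx\;:\;v_p(h;J)\le1\Big\}\;\ge\;0 .
$$
Here $|h-h(\alpha)|\le1$ on $J$, so $\Var Z_J\le\nu(J)$ by Lemma~\ref{local}.
Split $J$ into $J_1=[\alpha,\gamma)$ and $J_2=[\gamma,\beta)$. If $v_p(h;J)\le1$,
then $v_p(h;J_1)^p+v_p(h;J_2)^p\le1$ and
$$
\int_J(h-h(\alpha))\Delta\,dx\;\le\;v_p(h;J_1)Z_{J_1}+v_p(h;J_2)Z_{J_2}
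+(h(\gamma)-h(\alpha))\int_{J_2}\Delta\,dx .
$$
By H\"older's inequality,
$Z_J\le\|(Z_{J_1},Z_{J_2})\|_q+|\int_{J_2}\Delta\,dx|$. The last term has mean at
most $\nu(J)^{1/2}$, by Lemma~\ref{local} with $\Hcal=\{1\}$. Since
$\|\cdot\|_q\le\|\cdot\|_2$, the first term has mean at most
$$
\|(\E Z_{J_1},\E Z_{J_2})\|_q+(\Var Z_{J_1}+\Var Z_{J_2})^{1/2}.
$$
Altogether,
\begin{equation}\label{rec}
\E Z_J\quad\le\quad2^{1/q}\max\{\E Z_{J_1},\E Z_{J_2}\}+2\,\nu(J)^{1/2}.
\end{equation}

The function $\Delta$ is bounded by $d$ and vanishes outside $J_0=[0,\sqrt m)$.
On $J_0$, let $\mu$ be the sum of $\nu$ and $d/\sqrt m$ times Lebesgue measure.
It has no atoms and has mass at most $4d$. Bisect $J_0$ repeatedly into intervals
of equal $\mu$-mass. An interval of generation $k$ has $\nu$-mass at most
$4d\,2^{-k}$ and length at most $4\sqrt m\,2^{-k}$. Let $\omega_k$ be the largest
value of $\E Z_J$ in generation $k$. By \eqref{rec} and the bound on the lengths,
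$$
\omega_k\le2^{1/q}\omega_{k+1}+4\sqrt d\,2^{-k/2}
\qquad\text{and}\qquad\omega_k\le4d\sqrt m\,2^{-k}.
$$
The second inequality shows that $2^{k/q}\omega_k\to0$. Put
$\theta=1/2-1/q=1/p-1/2$, which lies in $(0,1/2]$. Iterating the first inequality
gives
$$
\omega_0\;\le\;\frac{4\sqrt d}{1-2^{-\theta}}\;\le\;\frac{8\sqrt d}\theta
\;=\;\frac{16p\sqrt d}{2-p}.
$$
Since $\Hcal_p=-\Hcal_p$, the supremum in the statement is at most
$Z_{J_0}+|\int_{J_0}\Delta\,dx|$. Its mean is therefore at most
$\omega_0+2\sqrt d\le32\sqrt d/(2-p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For (i) and (ii), put $A=X/\sqrt n$. Its rows have norm at most one, and
$\lambda_j(S)^{1/2}=s_j(A)\sqrt{n/m}$. Hence
\begin{equation}\label{scale}
T\quad=\quad\sqrt{nm}\,F_S(f)/L_f
\end{equation}
is a function of $s(A)$ with Lipschitz constant at most one for the
$\ell_1$-norm. By Theorem~\ref{gen} with $a=1$, both $\P(T-\E T\ge t)$ and
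$\P(\E T-T\ge t)$ are at most $\exp[-t^2/\min\{4n,m\}]$. The choice
$t=\sqrt{nm}\,\epsilon/L_f$ proves (i).

If $f\in\Fcal_p$ corresponds to $h\in\Hcal_p$, then
$$
F_S(f)-\E F_S(f)\;=\;\frac1{\sqrt{nm}}\int_0^\infty
h\big(x\sqrt{n/m}\big)\Delta(x)\,dx .
$$
The class $\Hcal_p$ is invariant under dilations of the argument, and
$nm/d=\max\{m,n\}$. By Proposition~\ref{maximal}, the supremum in \eqref{main.ii}
thus has mean at most $32/((2-p)\sqrt{\max\{m,n\}})$. Every $f\in\Fcal_p$ has
$L_f\le1$, so $\sqrt{nm}$ times this supremum is again a function of $s(A)$ with
Lipschitz constant at most one for the $\ell_1$-norm. Theorem~\ref{gen} now gives
(ii).

For (iii), put $A=X/\sqrt m$ and $T=nF_S(f)/(V+\Lambda)$, which is bounded. Given
two values of $A$, apply Lemma~\ref{del}(ii) to both, with $D$ the set of rows in
which they differ. This gives \eqref{cond} with $c_i=\ell_i(A)$, and
$\sum_ic_i^2\le d$ by \eqref{lev}. Apply Proposition~\ref{marton} to $T$ and to
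$-T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{char}]
Assume (a), and write $f=f_1+f_2$ with $f_1(x)=f(\min\{x,1\})$. Then
$L_{f_1}\le3C$, so Theorem~\ref{main}(i) applies to $f_1$. The function $f_2$ is
$2C$-Lipschitz. Setting a row to zero raises no eigenvalue of $S$ and lowers the
trace by at most $n/m$. Replacing a row therefore changes $F_S(f_2)$ by at most
$4C/m$. McDiarmid's inequality and a union bound give (b). Integrating the tail
bound in (b) gives (c).

Assume (c). Let the rows independently equal $(1,\dots,1)'$ with probability
$\pi\in(0,1/2]$ and vanish otherwise. Up to an additive constant, $F_S(f)$ equals
$f(nB/m)/n$, where $B\sim B(m,\pi)$. Hence $\Var f(nB/m)\le Cn^2/m$, and
$$
\Big|\frac\partial{\partial\pi}\E f(nB/m)\Big|
\;=\;\frac{|\Cov(f(nB/m),B)|}{\pi(1-\pi)}\;\le\;n\sqrt{2C/\pi}.
$$
We integrate in $\pi$ and let $m\to\infty$, so that $\E f(nB/m)\to f(n\pi)$ by
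continuity. This gives $|f(x)-f(y)|\le\sqrt{8Cn}\,|\sqrt x-\sqrt y|$ for
$x,y\in[0,n/2]$. The case $n=1$ yields (a) on $[0,1/2]$. On $[n/4,n/2]$ the bound
is at most $\sqrt{8C}\,|x-y|$, and for $n=2,4,8,\dots$ these intervals cover
$[1/2,\infty)$. Thus (a) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{subg}]
Put $A=X/\sqrt n$, and let $T$ be as in \eqref{scale}, or its negative. It is
integrable. By Lemma~\ref{del}(i), condition \eqref{cond} holds with
$c_i=\|A_i\|\ell_i^{1/2}$, where $\ell_i=\ell_i(A)$. Take $t$, $H$, $\pi_i$ and
$\pi_i^*$ as in Proposition~\ref{marton}, and mark quantities evaluated at $Y^*$
with a star.

Put $\tau=\log(2m/d)$ and $b_i=(\|A_i\|^2-\tau)_+^{1/2}$, so that
$c_i\le(\sqrt\tau+b_i)\ell_i^{1/2}$. We have
$\E\exp(b_i^2)\le1+2e^{-\tau}=1+d/m$, and therefore
$\E\exp(\sum_ib_i^2)\le e^d$. The law of $Y^*$ has density at most $e^H$ with
respect to that of $Y$. By Jensen's inequality,
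$$
\E\sum_i(b_i^2+b_i^{*2})\;\le\;2d+H .
$$
Also, \eqref{lev} and \eqref{coup} give
$\E\sum_i(\ell_i\pi_i^2+\ell_i^*\pi_i^{*2})\le2\min\{d,H\}$. We now apply the
Cauchy--Schwarz inequality in \eqref{coup}, separately to the terms with
$\sqrt\tau$ and to those with $b_i$ or $b_i^*$. This yields
\begin{align*}
t\;&\le\;2\sqrt{\tau dH}+\big(2(2d+H)\min\{d,H\}\big)^{1/2}\\
&\le\;(2\sqrt\tau+\sqrt6)\sqrt{dH}\;\le\;\big(10(1+\tau)dH\big)^{1/2}.
\end{align*}
Thus $H\ge t^2/(10d\log(2em/d))$. Take $t=\sqrt{nm}\,\epsilon/L_f$.
\end{proof}

\end{appendix}

\end{document}
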